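# Identifiable patterns in matrix completion: A cut characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which deterministic patterns of observed entries determine a generic matrix of rank $r$. We attach to every pattern an integer, its *cut number*, defined by the cuts of the associated bipartite graph. We prove that the largest identifiable rank equals the cut number up to an absolute constant factor. The necessary condition holds already for well-posedness, and the sufficient condition gives global uniqueness. In particular, $O(nr)$ entries placed on any expander determine a generic $n\times n$ matrix of rank $r$. We also prove that every $2r^2$-connected pattern is identifiable. This bound is sharp for $r\ge2$. It improves the previous bound $O(r^3)$ and settles the matrix completion case of a conjecture of Garamvölgyi, Jackson, Jordán and Villányi.

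## I. Introduction

Matrix completion asks for a low-rank matrix given only some of its entries. When the entries are sampled at random and the matrix is incoherent, convex programming recovers it with high probability (e.g., [1]). Such guarantees do not tell us whether one particular pattern is adequate.

For a fixed pattern, the question belongs to rigidity theory [2], [3], [4]. Combinatorial answers are known in rank one [2], for local uniqueness in rank two [5], and for special families of patterns [6], [7]. Shapiro, Xie and Zhang [8] showed that their well-posedness condition implies local uniqueness, and that for a given pattern it holds either almost everywhere or nowhere. They gave two necessary conditions on the pattern and asked whether these are sufficient. Their theorem that connected patterns give global uniqueness is restricted to rank one.

The closest work is that of Garamvölgyi, Jackson, Jordán and Villányi [9]. They proved that vertex connectivity of order $r^3$ forces generic local and global uniqueness. The case $a=b=r$ of their Conjecture 8.3 asserts that connectivity $2r^2$ is enough for local uniqueness. For the related problem of distance rigidity, Villányi [10] found the sharp connectivity bound, and Krivelevich, Lew and Michaeli [11] showed that strong spectral expanders are rigid in a dimension proportional to their degree.

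In this paper we address two questions: (i) Which combinatorial quantity governs the largest identifiable rank of an arbitrary pattern? (ii) Exactly how much connectivity guarantees identifiability? For (i) we give a cut condition that is necessary and sufficient up to an absolute constant factor in the rank. It assumes nothing about regularity, expansion or the shape of the matrix, and it involves no logarithmic factor. For (ii) we prove the conjectured bound $2r^2$, with the stronger conclusion of global uniqueness.

Both proofs count the parameters of two competing completions, one row or column at a time. Comparing two generic realizations is standard in global rigidity [13], and vertex-by-vertex parametrizations appear in [14]. The use of a random order, and the removal of vertices with an already rigid neighborhood, are adapted from Villányi [10] (see also [12]). The proof for (i) also grows clusters over increasing scales, in the spirit of Steiner forest algorithms [15].

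Section II sets up the problem, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

We write $x_+=\max\{x,0\}$ and $\omega(X)=\sum_{v\in X}\omega_v$. In a graph, $N(v)$ is the set of neighbors of $v$, and $e(A,B)$ is the number of edges between $A$ and $B$. A graph is $k$-connected if it has more than $k$ vertices and stays connected after fewer than $k$ vertices are deleted.

## II. Problem set-up

### A. Definitions

Let $\Omega\subset\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ be the set of observed positions, and let $1\le r\le\min\{n_1,n_2\}$. We view $\Omega$ as a bipartite graph. Its vertex set $V$ has two *sides*, the rows and the columns.

Let $\mathcal M_r$ be the manifold of real $n_1\times n_2$ matrices of rank $r$. If $Y\in\mathcal M_r$ has entries $p_i^\top q_j$ with $p_i,q_j\in\mathbb R^r$, then its tangent matrices are those with entries $\dot p_i^\top q_j+p_i^\top\dot q_j$. As in [8], $Y$ is *well-posed* if no nonzero tangent matrix vanishes on $\Omega$.

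A complex matrix of rank at most $r$ is *generic* if its entries have the largest possible transcendence degree over $\mathbb Q$, namely $r(n_1+n_2-r)$. Almost every $Y\in\mathcal M_r$ is generic.

**Definition II.1 (Identifiable and well-posed patterns).** The pattern $\Omega$ is *$r$-identifiable* if each generic $Y$ is the only complex matrix of rank at most $r$ that agrees with $Y$ on $\Omega$. It is *$r$-well-posed* if some $Y\in\mathcal M_r$ is well-posed.

Well-posedness is a maximal rank condition on a Jacobian matrix defined over $\mathbb Q$. If it holds at one point of $\mathcal M_r$, it therefore holds at every generic point. This is the case of maximal characteristic rank in [8, Theorem III.4].

### B. The cut condition

**Definition II.2 (Cut number).** Let $R$ be a positive integer. The pattern satisfies the *cut condition of order $R$* if, for every partition of $V$ into nonempty sets $A$ and $B$, one can select
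$$R\cdot\min\{|A|,|B|,R\}$$
edges between $A$ and $B$ so that each vertex meets at most $R$ of them. The *cut number* $\tau(\Omega)$ is the largest such $R$, or $0$ if there is none.

The sets $A$ and $B$ may each contain both rows and columns. Taking $|A|=1$ shows that all degrees are at least $R$. The condition of order $R$ implies that of every order $R'\le R$: split the selected edges into $R$ matchings by König's edge-coloring theorem, and keep the $R'$ largest.

## III. Main theoretical results

### A. Reduction to generic pairs

It is enough to exclude competing completions that are themselves generic.

**Proposition III.1.** *The pattern $\Omega$ is $r$-identifiable if and only if no two distinct generic matrices agree on $\Omega$. In that case $\Omega$ is also $r$-well-posed.*

### B. Characterization of identifiable patterns

**Theorem III.1 (Cut characterization).** *Let $C=4\cdot10^9$. For all $n_1,n_2,r$ and $\Omega$ the following holds.*

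*(i) If $\tau(\Omega)\ge Cr$, then $\Omega$ is $r$-identifiable and $r$-well-posed.*

*(ii) If $\tau(\Omega)<\lfloor r/3\rfloor$, then $\Omega$ is neither $r$-well-posed nor $r$-identifiable.*

Thus the largest identifiable rank and the largest well-posed rank both lie between $\lfloor\tau(\Omega)/C\rfloor$ and $3\tau(\Omega)+2$. Up to a constant factor, a deficient cut is the only obstruction to unique completion. We have not tried to optimize $C$.

### C. Expander patterns

**Corollary III.1 (Optimal order of the sample size).** *Let $0<\alpha\le1$. Suppose that all degrees are at most $d$, and that $e(A,V\setminus A)\ge\alpha d|A|$ whenever $|A|\le|V|/2$. Then $\Omega$ is $r$-identifiable for every $r\le\alpha^2d/(2C)$.*

A connected $d$-regular graph with second largest adjacency eigenvalue $\lambda_2$ satisfies the hypothesis with $\alpha=(d-\lambda_2)/(2d)$ [17]. For fixed $\alpha$ and $n_1=n_2=n$, a total of $O(nr)$ entries therefore suffices. At least $r(2n-r)$ entries are always needed.

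### D. Sharp connectivity threshold

For vertex connectivity we obtain the exact constant.

**Theorem III.2 (Global uniqueness from connectivity).** *Every $2r^2$-connected pattern is $r$-identifiable and $r$-well-posed.*

The matching example is a Lovász–Yemini construction [16] (cf. [9, Section 8.2]). We include it for completeness.

**Example III.1 (Tightness of the connectivity bound).** Let $r\ge2$, $k=2r^2-1$ and $n_1=n_2=2k^2$. Observe $2k$ diagonal $k\times k$ cells in full. For $1\le s,s'\le k$, also observe the entry in row $s'$ of cell $s$ and column $s$ of cell $k+s'$.

The $k^2$ extra edges are disjoint, and they join the cells in the form of $K_{k,k}$. Deleting fewer than $k$ vertices leaves each cell connected and removes fewer than $k$ extra edges. Hence the pattern is $k$-connected.

Assign an $r\times r$ matrix $A_s$ to each cell, with $A_1=0$, and let $s(v)$ be the cell of $v$. The matrix with entries $p_i^\top(A_{s(j)}-A_{s(i)})q_j$ is tangent and vanishes on the cells. At a generic point it is nonzero unless all $A_s$ vanish. The extra edges impose $k^2$ linear equations on $r^2(2k-1)=k^2+r^2-1$ unknowns. So the pattern is not $r$-well-posed.

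**Remark III.1.** The chi-square limit for the rank test in [8, Section IV] assumes that the true matrix is globally identifiable and well-posed. Under Theorem III.1(i) or Theorem III.2, both assumptions hold for almost every matrix of rank $r$.

## IV. Conclusion

The cuts of a pattern determine its largest identifiable rank up to an absolute constant, and $2r^2$ is the exact connectivity threshold for $r\ge2$. These results concern generic matrices and do not supply a recovery algorithm. The constant $C$ is large, so Theorem III.2 is the useful criterion at moderate ranks. We leave open the best value of $C$, and the case $a\ne b$ of [9, Conjecture 8.3].

## Appendix

### Proof of Proposition III.1

Necessity is immediate. Suppose that no such pair exists. Let $Y$ be generic and let $\mathbb K$ be the field generated by its observed entries. If some entry of $Y$ were transcendental over $\mathbb K$, an automorphism of $\mathbb C$ fixing $\mathbb K$ and moving that entry would produce a pair.

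Hence $\mathbb K$ has transcendence degree $r(n_1+n_2-r)$. Every completion of rank at most $r$ is then generic, and so equals $Y$. By the Jacobian criterion, restriction to $\Omega$ has rank $r(n_1+n_2-r)$ on the tangent space at a generic point. This is well-posedness. ∎

### A construction used for both theorems

Suppose that all degrees are at least $r$, and that distinct generic matrices $Y,Y'$ agree on $\Omega$.

**Counting parameters.** For a finite list $\xi$ of complex numbers, let $H(\xi)$ be its transcendence degree over $\mathbb Q$, and put $H(\xi\mid\zeta)=H(\xi,\zeta)-H(\zeta)$. Enlarging $\zeta$ cannot increase this quantity, so $H$ is submodular. If $\xi$ lies in a $k$-dimensional subspace defined over $\mathbb Q(\zeta)$, then $H(\xi\mid\zeta)\le k$. An $r\times r$ matrix of rank $k$ has $H\le2rk$.

Factor $Y_{ij}=p_i^\top q_j$ over $\mathbb Q(Y)$ and $Y'_{ij}=(p'_i)^\top q'_j$ over $\mathbb Q(Y')$. Take $r\times r$ matrices $\Gamma,\Gamma'$ whose $2r^2$ entries are algebraically independent over $\mathbb Q(Y,Y')$. Replace $(p_i,q_j)$ by $(\Gamma^{-\top}p_i,\Gamma q_j)$, and change the primed factors in the same way using $\Gamma'$.

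Write $z_v$ for the unprimed vector at $v$. These vectors generate $\mathbb Q(Y,\Gamma)$, so their $r|V|$ coordinates are algebraically independent. The same holds for the primed vectors.

Define $x_v=(a_v,b_v)\in\mathbb C^{2r}$ as $(q_j,q'_j)$ for a column $j$, and as $(p'_i,p_i)$ for a row $i$. For an $r\times r$ matrix $g$, define the residuals
$$e_j(g)=b_j-ga_j,\qquad e_i(g)=b_i-g^\top a_i .$$
We say that $v$ *fits* $g$ if $e_v(g)=0$. For every row $i$, column $j$ and matrix $g$,
$$Y'_{ij}-Y_{ij}=a_i^\top b_j-b_i^\top a_j=a_i^\top e_j(g)-e_i(g)^\top a_j. \tag{1}$$
This expression vanishes on edges.

Any set $J$ of $r$ vertices on one side fits a unique matrix $g_J$, which is a rational function of $x_J=(x_v)_{v\in J}$. The matrix $(\Gamma')^{-1}g_J$ is invertible and has entries in $\mathbb Q(Y,Y',\Gamma)$. Therefore
$$H(z_X,g_J)=r|X|+r^2\qquad\text{for all }X\subset V. \tag{2}$$
Put $h(X)=H(x_X)-r|X|$. Then
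$$h(X)\ge0,\qquad\text{and}\qquad h(X)\ge r^2\ \text{ if }|X|\ge2r-1. \tag{3}$$

**Blocks.** The set of all vertices fitting a matrix $g$ is a *block* if it contains $N(v)$ for some $v$. By (1) it then contains $v$. A block determines its matrix, which has the form $g_J$. No block equals $V$, since $Y\ne Y'$.

A vertex is *inner* if it lies in exactly one block and that block contains all its neighbors. Let $U$ be the set of the other vertices. Split $U$ into $U_0,U_1,U_2$ according to whether a vertex lies in no block, one block, or at least two blocks. An edge with an inner end lies within a block. Consequently:

- If $v\in U_0$, then $N(v)\subset U$, and no single matrix is fitted by all of $N(v)$.
- If $v\in U_1$ lies in the block $B$, then $v$ has a neighbor in $U\setminus B$.

### Proof of Theorem III.1(i)

Suppose the claim fails. By Proposition III.1 the construction above applies. Set
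$$\ell=10^7r,\quad R=400\ell=Cr,\quad t=10^{-5},\quad\varepsilon=10^{-4},\quad L=\varepsilon\ell=1000r,\quad\eta=e^{-48r}.$$
Let $S$ contain each vertex of $U$ independently with probability $t$. Since $t\ell=100r$, the Chernoff bound shows that an $\ell$-subset of $U$ has fewer than $2r$ elements in $S$ with probability at most $\eta$. Note that $4\ell r^2\eta\le1$.

We will define a number $W>0$ and show that $\mathbb E\,h(S)-r^2$ is at least $W/20$ and at most $W/25$.

#### Step 1: Local matrices

Every block $B$ has $|B\cap U|\ge R/2$. To see this, let $I$ be its set of inner vertices. If $|I|\le R/2$, use $|B|\ge R$. Otherwise, note that $|V\setminus I|\ge R$, because a vertex outside $B$ has no neighbor in $I$. The cut condition gives at least $R^2/2$ edges leaving $I$, with degrees at most $R$. All of them end in $B\cap U$, which proves the claim.

For each $v\in V$ choose a matrix $g_v$, and a set $Z_v\subset U\setminus\{v\}$ of at least $99\ell$ vertices on one side, as follows.

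- If $v$ lies in a block, fix one such block, take its matrix as $g_v$, and choose $Z_v$ inside it.
- If $v\in U_0$, take $Z_v=N(v)$ and $g_v=g_J$ for some $r$-set $J\subset N(v)$.

Put
$$E_v=\operatorname{span}\{e_w(g_v):w\in N(v)\cap U\},\qquad\gamma_v=\dim E_v\le r.$$
Inner vertices have $\gamma_v=0$. For every $r$-set $J\subset Z_v$,
$$v\text{ fits }g_J,\qquad\operatorname{rank}(g_J-g_v)\le\gamma_v,\qquad\operatorname{span}\{e_w(g_J):w\in N(v)\cap U\}=E_v. \tag{4}$$
If $v$ lies in a block, this holds because $g_J=g_v$. If $v\in U_0$, the first assertion follows from (1). Moreover $g_J-g_v$, or its transpose, maps the basis $(a_w)_{w\in J}$ to the vectors $e_w(g_v)\in E_v$. This gives the rank bound and one inclusion of spans. Exchanging the two $r$-sets gives the other inclusion.

#### Step 2: Weights and the lower bound

**Lemma A.1.** *There are weights $\omega_v$, zero outside $U$, and a set of edges called exceptional, such that the following holds with $W=\omega(U)$.*

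*(a) $2\le\omega_v\le6r$ on $U$, and $\gamma_v\le\omega_v/2$ on $V$.*

*(b) At most $8\gamma_v$ exceptional edges meet $v$.*

*(c) $\operatorname{rank}(g_u-g_v)\le\omega_u+\omega_v$ if $uv$ is a nonexceptional edge, or if $u$ lies in a block and $v\in Z_u$.*

*(d) $\mathbb E\,h(S)\ge r^2+W/20$.*

*Proof.* Let $S'$ contain each vertex of $U$ independently with probability $1/2$, independently of $S$. For $v\in U$ define
$$\delta_v=r-H\big(x_v\mid x_{(S\cup S')\setminus\{v\}}\big),\qquad\omega_v=6\,\mathbb E(\delta_v)_+\le6r .$$
Let $\mathcal E_v$ be the event $|S\cap Z_v|\ge r$, which has probability at least $1-\eta$. On this event let $\tilde g_v=g_J$, where $J$ consists of the first $r$ elements of $S\cap Z_v$ in a fixed order.

(a) On $\mathcal E_v$, the vertex $v$ fits $\tilde g_v$. By (1), $a_v^\top e_w(\tilde g_v)=0$ for all $w\in N(v)\cap S'$. So $\delta_v$ is at least the rank of these residuals. Given $S$, this rank has mean at least $\gamma_v/2$ by (4), since each member of a fixed basis is kept with probability $1/2$. Thus $\omega_v\ge2\gamma_v$.

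Next let $v\in U$ lie in a block with matrix $g$. With probability at least $1-2\eta$, the list $x_{S\setminus\{v\}}$ determines both $g$ and $g_v$. As $v$ fits both, we then have $\delta_v\ge\operatorname{rank}(g-g_v)$. Hence
$$\omega_v\ge2\operatorname{rank}(g-g_v). \tag{5}$$
On $U_0\cup U_1$ we have $\gamma_v\ge1$, and on $U_2$ we can take $g\ne g_v$ in (5). So $\omega_v\ge2$ on $U$.

(b) For adjacent $u,v\in U$, let $\pi(u,v)$ be the probability that $\mathcal E_u$ holds and
$$e_v(\tilde g_u)\notin E':=\operatorname{span}\{e_w(\tilde g_u):w\in(N(u)\cap S')\setminus\{v\}\}.$$
This event is independent of whether $v\in S'$. In any outcome it occurs for at most $\gamma_u$ vertices $v\in N(u)\cap S'$, because their residuals are linearly independent. Thus $\sum_v\pi(u,v)\le2\gamma_u$. Call an edge $uv$ within $U$ *exceptional* if both $\pi(u,v)$ and $\pi(v,u)$ are at least $1/4$. This gives (b).

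(c) Adjacent inner vertices have the same matrix. Inequality (5) covers edges with exactly one inner end, and also the case where $u$ lies in a block and $v\in Z_u$. It remains to treat an edge within $U$, labeled so that $\pi(u,v)<1/4$.

With probability at least $3/4-t-2\eta>1/2$, the events $\mathcal E_u$ and $\mathcal E_v$ hold, $v\notin S$, and $e_v(\tilde g_u)\in E'$. Then $\tilde g_u$, $\tilde g_v$ and $E'$ are determined by $x_{(S\cup S')\setminus\{v\}}$. The vertex $v$ fits $\tilde g_v$, and $\tilde g_v-\tilde g_u$, or its transpose, maps $a_v$ into $E'$. Therefore
$$\delta_v\ge\operatorname{rank}(\tilde g_v-\tilde g_u)-\gamma_u\ge\operatorname{rank}(g_v-g_u)-2\gamma_u-\gamma_v .$$
It follows that $\operatorname{rank}(g_v-g_u)\le\omega_v/3+2\gamma_u+\gamma_v\le\omega_u+\omega_v$.

(d) Build $U$ by taking $S$ first, then $S'\setminus S$, then the remaining vertices. A vertex $v\notin S$ increases $h$ by at most $r$, and by at most $0$ on $\mathcal E_v$. If $v\notin S\cup S'$, the increase is also at most $-\delta_v$. The event $v\notin S\cup S'$ is independent of $\delta_v$. By (3),
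$$r^2\le h(U)\le\mathbb E\,h(S)+r\eta|U|-\frac{1-t}{2}\cdot\frac W6 .$$
Since $|U|\le W/2$, this proves (d). ∎

#### Step 3: Use of the cut condition

A *level* is a number $\rho\in\{1,2,4,\dots\}$. At level $\rho$, a vertex is *light* if $\omega_v\le\rho$ and *heavy* otherwise. A *$\rho$-component* is a component of the graph formed by the light vertices and the nonexceptional edges between them. Let $\rho^*$ be the first level at which either $\rho\ge6r$ or some $\rho$-component misses fewer than $R/8$ vertices of $V$.

**Lemma A.2.** *There are a set $O\subset U$ and numbers $\beta_v\ge2\omega_v$, $v\in U$, with*
$$\sum_{v\in U}\beta_v+2\ell\,\omega(O)\le400W \tag{6}$$
*and the following property. For each level $\rho<\rho^*$ and each $\rho$-component $K$, there is a set $P\subset U$ of $4\ell$ vertices, all with $\beta_v\ge2\rho$, such that one of the following holds.*

*(A) Every vertex of $P$ is heavy and has a neighbor in $O\cap K$.*

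*(B) $P\subset\bigcup_{u\in D}(N(u)\cup Z_u)$ for some $D\subset K$ with $|D|\le4\ell$ and $\omega(D)\le2\rho$.*

*Proof.* Start with $\beta_v=2\omega_v$, so that heavy vertices have $\beta_v\ge2\rho$. Put each vertex of $U$ into $O$ independently with probability $1/R$.

We can always *repair* a pair $(K,\rho)$ by choosing $u\in K$ and adding $2\rho$ to $\beta$ on $4\ell$ vertices of $Z_u$. This gives (B) and increases $\sum\beta_v$ by $R\rho/50$. We show that the necessary repairs are inexpensive.

A nonexceptional edge leaving $K$ ends at a heavy vertex. If $|K|<R/8$, any $u\in K$ therefore has at least $R-R/8-8r\ge4\ell$ heavy neighbors, and (B) holds with $D=\{u\}$.

Otherwise the cut condition selects at least $R^2/8$ edges leaving $K$, with degrees at most $R$. Let $s_u$ count the selected nonexceptional edges at $u\in K$. Call $u$ *cheap* if $R\omega_u\le\rho s_u$. One of the following three classes of selected edges has at least $R^2/24$ members.

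*Case 1: exceptional edges.* Lemma A.1 gives $\omega(K)\ge R^2/96$. We repair $(K,\rho)$, at a cost of at most $2\rho\,\omega(K)/R$. Summed over all components and all levels $\rho<6r$, this is at most $24rW/R\le W$.

*Case 2: nonexceptional edges at cheap vertices.* Build $D$ greedily, calling a heavy vertex covered when it has a neighbor in $D$. While fewer than $4\ell$ vertices are covered, fewer than $4\ell R=R^2/100$ edges of the class end at them. So some cheap $u$ has more than $s_u/2$ uncovered heavy neighbors, and we add it to $D$.

The weight of $u$ is at most $2\rho/R$ times the number of vertices it newly covers. All chosen vertices but the last therefore have total weight at most $8\ell\rho/R\le\rho$. The last has weight at most $\rho$. Thus (B) holds without a repair.

*Case 3: nonexceptional edges at the other vertices.* These vertices have positive weight, so they lie in $U$. Let $X$ count the heavy vertices joined to $O$ by an edge of this class. A heavy vertex meeting $k\le R$ such edges is counted with probability $1-(1-1/R)^k\ge k/(2R)$. Hence $\mathbb EX\ge R/48$.

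Changing whether $u\in O$ changes $X$ by at most $s_u<R\omega_u/\rho$. The Efron–Stein inequality gives
$$\operatorname{Var}X\le\frac1R\sum_{u\text{ not cheap}}s_u^2\le\frac R{\rho^2}\sum_{u\in K}\omega_u^2 .$$
If $X\ge4\ell=R/100$, then (A) holds. Otherwise we repair. By Chebyshev's inequality, the expected cost is at most
$$\frac{R\rho}{50}\cdot\frac{\operatorname{Var}X}{(R/96)^2}\le185\sum_{u\in K}\frac{\omega_u^2}{\rho}.$$
A vertex $u$ occurs only at levels $\rho\ge\omega_u$, once at each. The total expected cost is therefore at most $370W$.

Finally, $\mathbb E[2\ell\,\omega(O)]=W/200$. The left side of (6) has mean less than $400W$, so some choice of $O$ works. ∎

#### Step 4: Clusters

Fix $O$ and $\beta$. Enlarge $U$ to a set $\hat U$ by adding a new element $\hat u$ for each $u\in O$, with $\beta_{\hat u}=2\omega_u$. Vertices have size $1$ and new elements have size $\ell$. Write $\|X\|$ for the total size of $X\subset\hat U$, and call $X$ *large* if $\|X\|\ge\ell$.

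For $v\in V$, let $\zeta_v$ list $g_v$ and a fixed basis of $E_v$. For $X\subset\hat U$, let $\xi_X$ list the vectors $x_v$ with $v\in X\cap S$, together with the $\zeta_u$ for $\hat u\in X$. Define
$$F(X)=\mathbb E\big[H(\xi_X)-r|X\cap S|\big]-r^2,$$
$$c_\rho(X)=\varepsilon\sum_{y\in X}\|\{y\}\|\min\{\beta_y,\rho\},\qquad\Phi_\rho=F-c_\rho .$$
Both $F$ and $\Phi_\rho$ are submodular, and $F(U)=\mathbb E\,h(S)-r^2$.

The bracket in the definition of $F$ is nonnegative. By (2), it is at least $r^2$ if $X$ contains a new element or $|X\cap S|\ge2r$. So every large $X$ satisfies
$$\Phi_\rho(X)\ge-1-\varepsilon\rho\|X\|. \tag{7}$$
In particular, $\Phi_\rho(X)\ge-3L\rho$ when $\ell\le\|X\|\le2\ell$.

A large set $T$ is a *$\rho$-cluster* if $\Phi_\rho(T)\le-3L\rho$ and $\Phi_\rho(T)\le\Phi_\rho(X)$ for all large $X\subset T$. For a $\rho$-cluster $T$, submodularity gives
$$\Phi_\rho(X\cup T)\le\Phi_\rho(X)\qquad\text{whenever }X\cap T\text{ is large}. \tag{8}$$

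A set $T\subset\hat U$ *supports* $v\in V$ if $|T\cap Z_v|\ge\ell$. In that case, with probability at least $1-\eta$, the list $\xi_T$ determines $g_J$ for some $r$-set $J\subset Z_v$. By (4), if $T$ supports $v$ then
$$F(T\cup\{v\})\le F(T)+r\eta\quad(v\in U),\qquad\mathbb E\,H(\zeta_v\mid\xi_T)\le3r\gamma_v+r^2\eta. \tag{9}$$
In the second bound, $g_v-g_J$ accounts for $2r\gamma_v$ and the basis of $E_v$ for $r\gamma_v$. Also,
$$H(x_w\mid\zeta_v)\le r+\gamma_v\qquad\text{for }w\in(N(v)\cap U)\cup Z_v, \tag{10}$$
because $e_w(g_v)\in E_v$ for these $w$.

**Lemma A.3.** *Let $T$ be an inclusion-maximal $\rho$-cluster.*

*(a) If $\Phi_\rho(T\cup\{y\})\le\Phi_\rho(T)$, then $y\in T$. In particular, $T$ contains every vertex of $U$ that it supports.*

*(b) Let $u,v$ be light, with $\operatorname{rank}(g_u-g_v)\le4\rho$. If $T$ supports $u$ and some $\rho$-cluster $Q$ supports $v$, then $T$ supports $v$.*

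*Proof.* (a) Let $X\subset T\cup\{y\}$ be large. Either $X\cap T$ is large or $\|X\|\le2\ell$. By (8) or (7), respectively, $\Phi_\rho(X)\ge\Phi_\rho(T\cup\{y\})$. So $T\cup\{y\}$ is a cluster, and $y\in T$. The last assertion follows from (9), since $r\eta\le\varepsilon\le c_\rho(\{v\})$.

(b) We first show that
$$\Phi_\rho(X\cup Q)\le\Phi_\rho(X)\qquad\text{for every }X\supset T. \tag{11}$$
By (8) we may assume $\|X\cap Q\|<\ell$. With probability at least $1-2\eta$, the list $\xi_X$ determines some $g_J$ with $J\subset Z_u$, and $\xi_Q$ determines some $g_{J'}$ with $J'\subset Z_v$. Their difference has rank at most $4\rho+\gamma_u+\gamma_v\le5\rho$. With $I=X\cap Q\cap S$, equation (2) then gives
$$\begin{aligned}H(\xi_{X\cup Q})&\le H(\xi_X)+H(g_{J'}\mid\xi_X)+H(\xi_Q\mid g_{J'},z_I)\\&\le H(\xi_X)+10r\rho+H(\xi_Q)-r^2-r|I|.\end{aligned}$$
In every outcome, $H(\xi_{X\cup Q})\le H(\xi_X)+H(\xi_Q)-r|I|$. Hence
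$$F(X\cup Q)\le F(X)+F(Q)+10r\rho+2r^2\eta\le F(X)+F(Q)+L\rho .$$
Since $c_\rho(X\cap Q)\le L\rho$ and $\Phi_\rho(Q)\le-3L\rho$, we obtain (11). The same argument applies with $T$ and $Q$ exchanged.

In particular, $\Phi_\rho(T\cup Q)\le-3L\rho$. Let $X\subset T\cup Q$ be large. If $X\cap T$ is large, then (8) and (11) give
$$\Phi_\rho(X)\ge\Phi_\rho(X\cup T)\ge\Phi_\rho(T\cup Q).$$
The case where $X\cap Q$ is large is symmetric. In the remaining case $\|X\|\le2\ell$, and (7) applies. So $T\cup Q$ is a cluster, and maximality gives $Q\subset T$. ∎

#### Step 5: Induction over the levels

Let $\mathcal A(\rho)$ be the statement that every vertex light at level $\rho$ is supported by a $\rho$-cluster. If $\mathcal A(\rho)$ holds, then each $\rho$-component has a maximal $\rho$-cluster supporting all its vertices. This follows by applying Lemmas A.1(c) and A.3(b) along its edges.

**Lemma A.4.** *If $\rho<\rho^*$ and $\mathcal A(\rho)$ holds, then every vertex of weight at most $\rho$ is supported by a $2\rho$-cluster.*

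*Proof.* Let $K$ be a $\rho$-component and $T$ a maximal $\rho$-cluster supporting all of $K$. Take $P$ from Lemma A.2. We claim that
$$F(T\cup P)\le F(T)+L\rho/2. \tag{12}$$

In case (A), let $u\in O\cap K$. We have $c_\rho(\{\hat u\})\ge L\omega_u\ge3r\gamma_u+r^2\eta$, so $\hat u\in T$ by (9) and Lemma A.3(a). By (10), adding a heavy neighbor of $u$ would increase $F$ by at most $t\gamma_u$, and $c_\rho$ by $\varepsilon\rho\ge t\gamma_u$. So that neighbor is also in $T$. Thus $P\subset T$.

In case (B), adjoin first the lists $\zeta_u$, $u\in D$, and then the sampled vertices of $P$. By (9) and (10),
$$F(T\cup P)-F(T)\le\sum_{u\in D}(3r\gamma_u+r^2\eta)+4\ell t\cdot\frac\rho2\le3r\rho+1+200r\rho .$$
This proves (12).

Choose $T'$ to minimize $\Phi_{2\rho}$ subject to $T\subset T'\subset T\cup P$, and put $n=|P\setminus T|$. Since $\beta\ge2\rho$ on $P$,
$$\Phi_{2\rho}(T')\le\Phi_{2\rho}(T\cup P)\le-\tfrac52L\rho-\varepsilon\rho|P\cap T|-2\varepsilon\rho n\le-6L\rho. \tag{13}$$

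Let $X\subset T'$ be large. Suppose first that $X\cap T$ is large. The function $c_{2\rho}-c_\rho$ is monotone under inclusion, so $\Phi_{2\rho}(X\cap T)\ge\Phi_{2\rho}(T)$. Submodularity gives $\Phi_{2\rho}(X)\ge\Phi_{2\rho}(X\cup T)\ge\Phi_{2\rho}(T')$.

Otherwise $\|X\|\le\ell+n$, and (7) and (13) give
$$\Phi_{2\rho}(X)\ge-1-2L\rho-2\varepsilon\rho n\ge\Phi_{2\rho}(T').$$
So $T'$ is a $2\rho$-cluster containing $T$. ∎

We now prove $\mathcal A(\rho)$ for all levels $\rho\le\rho^*$ by induction. Let $\omega_v\le\rho$.

Suppose first that $Z_v$ contains a set $Z$ of $4\ell$ vertices of weight greater than $\rho/2$. This is always so when $\rho=1$. From $H(\zeta_v)\le r^2+r\gamma_v$ and (10),
$$F(Z)\le r\gamma_v+4\ell t\gamma_v\le L\rho,\qquad c_\rho(Z)=4L\rho .$$
A minimizer of $\Phi_\rho$ among the large subsets of $Z$ is therefore a $\rho$-cluster, and it supports $v$.

Otherwise $\rho>1$. By Lemma A.1(b) and (c), at least $95\ell-8r\ge\ell$ vertices $w\in Z_v$ satisfy $\omega_w\le\rho/2$ and $\operatorname{rank}(g_w-g_v)\le2\rho$. Each is supported by a $\rho$-cluster, by Lemma A.4 at level $\rho/2$. Their matrices differ pairwise by rank at most $4\rho$. By Lemma A.3, a maximal $\rho$-cluster supporting one of them supports them all, and hence contains them all. That cluster supports $v$. This proves $\mathcal A(\rho)$.

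#### Step 6: The upper bound

Some maximal $\rho^*$-cluster $T$ supports every vertex. If $\rho^*\ge6r$, this follows from Lemma A.3(b), because all vertices are light and all ranks are at most $r$. Otherwise take $T$ supporting a component $K$ that misses fewer than $R/8=50\ell$ vertices. Then $T\supset K\cap U$, so $T$ contains at least $49\ell$ vertices of every $Z_v$.

By Lemma A.3(a), $T\supset U$. Adding elements $\hat u$ cannot decrease $F$. Lemma A.1(d) and (6) now give
$$\frac W{20}\le F(U)\le F(T)\le c_{\rho^*}(T)\le400\varepsilon W=\frac W{25}.$$
This is impossible, since $W\ge2|U|>0$. ∎

### Proof of Theorem III.1(ii)

By Proposition III.1, it suffices to show that an $r$-well-posed pattern satisfies the cut condition of order $R=\lfloor r/3\rfloor\ge1$. Take a generic real matrix with entries $p_i^\top q_j$. It is well-posed, and any $r$ factors on one side are linearly independent.

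All degrees are at least $r$, as observed in [8]. Otherwise we could move one factor orthogonally to the factors of its neighbors, and obtain a nonzero tangent matrix vanishing on $\Omega$.

Suppose that $(A,B)$ violates the cut condition, and put $s=\min\{|A|,|B|,R\}$. Apply the max-flow min-cut theorem with vertex capacities $R$ and edge capacities $1$. It gives a set $X\subset V$ such that, with $A'=A\setminus X$ and $B'=B\setminus X$,
$$e(A',B')<R(s-|X|).$$
In particular, $|X|<s\le R$ and $e(A',B')<R^2$.

Among any $s-|X|$ vertices of $A'$, one has fewer than $R$ neighbors in $B'$, and hence at least $R$ neighbors in $A'$. Apply this once, and then again among the neighbors found. We see that $A'$ contains at least $R$ rows and $R$ columns. The same holds for $B'$. Choose a set $I$ of $R$ rows in $A'$ and a set $J$ of $R$ columns in $B'$.

Consider the $r\times r$ matrices $M$ with $p_i^\top M=0$ for rows $i\in X$ and $Mq_j=0$ for columns $j\in X$. Since $R+|X|\le r$, the map $M\mapsto(p_i^\top Mq_j)_{I\times J}$ sends this space onto $\mathbb R^{R\times R}$. Impose the further equations $p_i^\top Mq_j=0$ on the edges between $A'$ and $B'$. There are fewer than $R^2$ of them, so some solution $M$ has a nonzero image. The matrix with entries
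$$\big(\mathbf 1_{A'}(i)-\mathbf 1_{A'}(j)\big)\,p_i^\top Mq_j$$
is then nonzero and tangent, and it vanishes on $\Omega$. This contradicts well-posedness. ∎

### Proof of Corollary III.1

Let $R=Cr\le\alpha^2d/2$ and $0<|A|\le|V|/2$. If $|A|\ge R/\alpha$, split the edges leaving $A$ into $d$ matchings. The $R$ largest contain at least $\alpha R|A|\ge R^2$ edges.

If $|A|<R/\alpha\le\alpha d/2$, use the fact that all degrees are at least $\alpha d$. Each vertex of $A$ then has at least $\alpha d/2\ge R$ neighbors outside $A$. Select $R$ such edges at each of $\min\{|A|,R\}$ vertices of $A$.

Thus $\tau(\Omega)\ge R$, and Theorem III.1(i) applies. ∎

### Proof of Theorem III.2

Suppose the claim fails, and use the common construction. Every block $B$ has $|B\cap U|\ge2r^2$. If $B$ has no inner vertex, this holds because $B$ contains a neighborhood. Otherwise it holds because $B\cap U$ separates the inner vertices of $B$ from $V\setminus B$. If there are no blocks, then $U=V$. In all cases (3) gives $h(U)\ge r^2$.

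Order $U$ uniformly at random, and then move $U_2$ to the front, preserving relative orders. Put
$$\Delta_v=H\big(x_v\mid(x_w)_{w\text{ before }v}\big)-r .$$
Then $\sum_v\Delta_v=h(U)$. We obtain a contradiction by showing that $\sum_v\mathbb E\Delta_v\le0$.

**Vertices in no block.** Let $v\in U_0$ have degree $k\ge2r^2$. By (1), each earlier neighbor $w$ gives a linear equation for $x_v$, with coefficient vector $(b_w,-a_w)$. Any $r$ of these $k$ vectors are independent. Together they have rank greater than $r$, because $N(v)$ fits no single matrix.

In the original uniform order, the number $j$ of earlier neighbors is uniform on $\{0,\dots,k\}$. If $j\le r$, the equations have rank $j$. If $j\ge r$, some vector lies outside the span of the first $r$, so the rank exceeds $r$ with probability at least $(j-r)/(k-r)$. Moving $U_2$ forward only adds equations. Hence
$$\mathbb E\Delta_v\le\frac{r(r+1)-(k-r+1)}{2(k+1)}\le0, \tag{14}$$
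since $2r^2\ge r^2+2r-1$.

**Equations supplied by a block.** Let $B$ be a block with matrix $g$, and let $v\in B\cap U$. Suppose that $v$ is preceded in $B\cap U$ by $i$ vertices on its own side and $i'$ on the other side. Define
$$\lambda_B(v)=\begin{cases}(r-i')_+,&i<r,\\0,&i\ge r.\end{cases}$$
This is the drop in $(r-i)_+(r-i')_+$ caused by adding $v$. Since $|B\cap U|\ge2r-1$, in every order
$$\sum_{v\in B\cap U}\lambda_B(v)=r^2. \tag{15}$$
If $\lambda_B(v)=0$, the earlier vertices determine $g$, and $e_v(g)=0$ gives $r$ independent equations for $x_v$. Otherwise the $i'$ earlier vertices on the other side give $i'=r-\lambda_B(v)$ independent equations, because (1) vanishes within a block. In both cases $\Delta_v\le\lambda_B(v)$, and the equations hold on the whole subspace defined by $e_v(g)=0$.

**Vertices in one block.** A vertex $v\in U_1\cap B$ has a neighbor $u\in U\setminus B$, which precedes it with probability at least $1/2$. On the subspace $e_v(g)=0$, the equation of the edge $uv$ reads $a_v^\top e_u(g)=0$. As $e_u(g)\ne0$, it is independent of the equations above. Thus
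$$\mathbb E\Delta_v\le\mathbb E\lambda_B(v)-\tfrac12. \tag{16}$$

**Vertices in several blocks.** Let $v\in U_2$ lie in distinct blocks $B$ and $B'$. Then $\Delta_v\le\min\{\lambda_B(v),\lambda_{B'}(v)\}$. If both numbers vanish, $v$ fits two distinct matrices determined by the earlier vertices, so $\Delta_v\le-1$.

Put $\mu_B(v)=\lambda_B(v)+\mathbf 1\{\lambda_B(v)>0\}$. In every case,
$$\Delta_v\le\tfrac12(\mu_B(v)-1)+\tfrac12(\mu_{B'}(v)-1),$$
and hence
$$\mathbb E\Delta_v\le\tfrac12\sum_{B\ni v}\big(\mathbb E\mu_B(v)-1\big)_+. \tag{17}$$

**Summation.** For a block $B$, put $n=|B\cap U|\ge2r^2$, $c=|B\cap U_2|$ and $\theta=\sum_{v\in B\cap U_2}\lambda_B(v)$. The number $\theta$ is not random, because $U_2$ comes first and the sum telescopes. By (14)–(17), $h(U)\le\sum_B\sigma_B$, where
$$\sigma_B=\tfrac12\sum_{v\in B\cap U_2}\big(\mathbb E\mu_B(v)-1\big)_++(r^2-\theta)-\tfrac12(n-c).$$

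If $\theta<r^2$, then $B\cap U_2$ has fewer than $r$ vertices on each side. So $\lambda_B(v)\ge1$ throughout this set, and $\theta\ge c$. The first term of $\sigma_B$ equals $\theta/2$, which gives
$$\sigma_B=(r^2-n/2)+(c-\theta)/2\le0 .$$

Suppose that $\theta=r^2$. The number $j$ of predecessors of a vertex $v$ within $B\cap U_2$ is uniform on $\{0,\dots,c-1\}$. We have $\lambda_B(v)\le r$ for $j<r$, and $\lambda_B(v)\le(2r-1-j)_+$ for $j\ge r$. Therefore
$$c\,\mathbb E\mu_B(v)\le r^2+\frac{r(r-1)}2+(2r-1)=2r^2-\frac{(r-1)(r-2)}2\le2r^2 .$$
It follows that $\sigma_B\le\tfrac12(2r^2-c)_+-\tfrac12(n-c)\le0$.

Thus $h(U)\le0$, which contradicts $h(U)\ge r^2$. ∎
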